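\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mkvc}{\textsc{max $k$-vertex cover}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rnd}{\mathrm{rnd}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{Deterministic approximation of maximum $k$-vertex cover in bipartite graphs within ratio~0.948}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a \emph{deterministic} polynomial time algorithm with approximation ratio~0.948 for \mkvc{} in bipartite graphs with nonnegative edge weights. It calls no linear or semidefinite programming solver and uses matrix multiplicative weights instead. Earlier ratios are~0.7 and, with a computer assisted analysis,~0.821 for purely combinatorial algorithms, $8/9$ for linear programming, and about~0.929 for semidefinite programming.
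\end{abstract}

\section{Introduction}

An instance of \mkvc{} consists of a graph on $n$ vertices, with nonnegative weights on its edges, and a positive integer $k\le n$. One has to choose $k$ vertices so that the edges having a chosen endpoint are of maximum total weight. The problem remains \textbf{NP}-hard in unweighted bipartite graphs~\cite{AS14,CMPS,JV}.

The greedy algorithm has ratio $1-1/e$~\cite{HP}. Linear programming gives $3/4$ in general graphs~\cite{AgS} and $8/9$ in bipartite ones~\cite{CMPS}. Manurangsi~\cite{Man} obtained~0.92 in general graphs from the semidefinite algorithm of Raghavendra and Tan~\cite{RT}. Austrin and Stankovi\'c~\cite{AuS} evaluated the ratio of that algorithm at about~0.929 and gave a matching hardness result, for general graphs, under the Unique Games Conjecture. To our knowledge,~0.929 is also the best established ratio in bipartite graphs.\footnote{The preprint~\cite{Pas19} announces an approximation scheme. We have not been able to verify it: its inequality~(5) credits the optimal vertices missed by a partial solution with edges that this solution may already cover.}

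Paschos~\cite{Pas} asked how far one can get in bipartite graphs without linear programming, and proved ratio~0.7 for an algorithm based on sorting by degree. Bonnet, Escoffier, Paschos and Stamoulis~\cite{BEPS} proved $34/47$ for an algorithm of the same kind, and reached~0.821 with a computer assisted analysis.

We show that \emph{ratio~0.948 can be guaranteed deterministically in bipartite graphs}. In particular, these graphs admit a ratio well above the Unique Games threshold of general graphs. The algorithm calls no solver, and it is combinatorial in the broad sense of Arora and Kale~\cite{AK}. It is not a sorting algorithm like those of~\cite{BEPS,Pas}: it builds vectors by matrix exponentiation, and its running time is a polynomial of very large degree.

The main new step, Lemma~\ref{split}, is specific to bipartite graphs. The level sets of a vector solution form a chain. We show that this chain can be cut, with no loss in value and no change in size, until one color class is the cheaper one at every level. The budget then suffices to take all the fractional vertices of that class, and these cover every edge on which Gaussian rounding loses anything. With an additive bound on the rounding loss, this already gives~0.9459. Shifting the rounding thresholds slightly towards the other class gives~0.948.

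Several tools are borrowed. The restriction to vertices of large degree is from~\cite{Man}. Gaussian threshold rounding of weakly correlated vectors is from~\cite{RT}, and the matrix multiplicative weights method is from~\cite{AK}. Bounded independence was used to derandomize Gaussian rounding in~\cite{DKN}. Level sets are the classical way to round bipartite vertex covers, and playing one color class against the other is in the spirit of~\cite{CMPS,Pas}.

\section{Preliminaries}\label{prelim}

Let $B(V_1,V_2,E)$ be the input graph, $V=V_1\cup V_2$, and let $\wt(e)$ be the weight of edge~$e$. Degrees are weighted. We write $\delta(K)$ for the weight covered by $K\subseteq V$, and $\opt$ for the optimal value, which we assume positive. In an edge $uv$ we always have $u\in V_1$ and $v\in V_2$. Put $\chi_v=1$ on $V_1$ and $\chi_v=-1$ on $V_2$, and write $x_+=\max\{x,0\}$.

Let $W$ consist of the $N=\min\{n,(10^6+1)k\}$ vertices of largest degree, and let $D$ be the sum of their degrees. By~\cite[Observation~6]{Man}, some $k$-subset $O$ of $W$ satisfies
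\begin{equation}\label{kernel}
\delta(O)\ge(1-10^{-6})\,\opt .
\end{equation}
We fix such a set and delete the edges with no endpoint in~$W$. The $k$ largest degrees sum to at most $2\,\opt$, so $D\le2(N/k)\,\opt$.

A \emph{state} $(y,w)$ gives each vertex a number $y_v\in[0,1]$ and a unit vector $w_v$. For $u\in V_1$ we read $y_u$ as the probability that $u$ is chosen. For $v\in V_2$ we read $y_v$ as the probability that $v$ is \emph{not} chosen. We use the following notation, where $a,b\in[0,1]$ and $\rho\in[-1,1]$:
\begin{itemize}
\item $\size(y)=|V_2|+\sum_v\chi_vy_v$ is the expected number of chosen vertices;
\item $\sigma(a)=\sqrt{a(1-a)}$ and $\tilde U_\rho(a,b)=b(1-a)-\rho\,\sigma(a)\sigma(b)$;
\item $U_\rho(a,b)$ is the point of $I(a,b)=[(b-a)_+,\min\{b,1-a\}]$ nearest to $\tilde U_\rho(a,b)$;
\item $G_\rho(a,b)=\Pr[X>\Phi^{-1}(a),\ Y\le\Phi^{-1}(b)]$, where $X,Y$ are standard normal with correlation~$\rho$, and $\Phi,\varphi$ denote the normal distribution function and density;
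\item with $\rho_{uv}=\langle w_u,w_v\rangle$, the \emph{value} and the \emph{rounded value} of a state are
\begin{align*}
\val(y,w)&=\sum_{uv\in E}\wt(uv)\bigl(1-U_{\rho_{uv}}(y_u,y_v)\bigr),\\
\rnd(y,w)&=\sum_{uv\in E}\wt(uv)\bigl(1-G_{\rho_{uv}}(y_u,y_v)\bigr).
\end{align*}
\end{itemize}

The following facts are standard. The number $G_\rho(a,b)$ lies in $I(a,b)$, which is a single point when $a$ or $b$ is an integer. It is nonincreasing in~$a$, nondecreasing in~$b$, and 1-Lipschitz in each. It is nonincreasing in~$\rho$ (Slepian), and $G_{\cos\theta}(\frac12,\frac12)=\theta/(2\pi)$ (Sheppard). Finally, Gebelein's maximal correlation inequality gives
\begin{equation}\label{geb}
|G_\rho(a,b)-b(1-a)|\le|\rho|\,\sigma(a)\sigma(b).
\end{equation}

Let $\gamma>0$ be a small absolute constant, to be chosen at the end. If $N<1/\gamma$ we try all $k$-subsets of $W$, so assume $N\ge1/\gamma$. Let $F=\{v:0<y_v<1\}$. A state is \emph{admissible} if the vertices outside $W$ are chosen with probability~0 and
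\[
\size(y)\le k+\gamma N,\qquad \sum_{u,v\in F}|\rho_{uv}|\le\gamma N^2 .
\]
Throughout the paper,
\[
\eps=0.05199,\qquad \alpha=1-\eps=0.94801,\qquad h(a)=\min\{a,\,18(1-a)\}.
\]

\section{The algorithm~\ldots}\label{algo}

The algorithm computes the list of states given by Lemma~\ref{vectors} below. It replaces each of them by the state $(y,w)$ given by Lemma~\ref{split}, possibly exchanging the names of the color classes. After this step the sums $H_i=\sum_{v\in V_i}h(y_v)$ satisfy $H_2\le H_1$. It then sets
\[
s=\max\{\eps,H_2/H_1\}\quad(s=1\text{ if }H_1=0),\qquad
t=\begin{cases}0&\text{if }s\le0.575,\\ 1/24&\text{otherwise,}\end{cases}
\]
and builds two solutions with the rounding procedure of Lemma~\ref{round}:
\begin{itemize}
\item[] $\SOL_1$: round, using pairwise orthogonal unit vectors, the numbers
\[
y^-_u=y_u-s\,h(y_u)\ \ (u\in V_1),\qquad y^-_v=y_v-h(y_v)\ \ (v\in V_2);
\]
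\item[] $\SOL_2$: round, using the vectors $w$, the numbers
\[
y^+_u=y_u+st\,h(y_u)\ \ (u\in V_1),\qquad y^+_v=y_v+t\,h(y_v)\ \ (v\in V_2).
\]
\end{itemize}
The best solution found is returned.

Lemmata~\ref{vectors} to~\ref{round} describe the three procedures, and Lemmata~\ref{gauss} to~\ref{shift} bound the rounding loss on one edge. All tolerances in Lemmata~\ref{vectors} and~\ref{round} are positive constants, so polynomially many bits of precision suffice there. In particular $y$ may be taken rational, and the other steps are then exact.

\begin{lemma}\label{vectors}
One can compute in deterministic polynomial time a list of states, one of which is admissible and has $\val(y,w)\ge\delta(O)-\gamma D$.
\end{lemma}

\begin{proof}
Let $\zeta>0$ be a small constant. We use quadratic forms in variables $x_i$, $i\in W\cup\{0\}$, with the convention $x_v=-\chi_vx_0$ for $v\notin W$. Encode $O$ by $\xi_0=1$, $\xi_v=\chi_v$ for $v\in O$, and $\xi_v=-\chi_v$ otherwise. Thus $O$ misses the edge $uv$ exactly when $\xi_u=-1$ and $\xi_v=1$.

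Put $\omega_0=1/3$ and $\omega_v=(1/N+\deg(v)/D)/3$ for $v\in W$. These numbers sum to~1; let $\Omega$ be the diagonal matrix they form. A form $f$ is \emph{bounded} if $|f(x)|\le6\sum_i\omega_ix_i^2$, that is, if its matrix is $\Omega^{1/2}M\Omega^{1/2}$ with $\|M\|\le6$. For a family $z=(z_i)$ of vectors, $f(z)$ is obtained by reading products as inner products. A bounded form is a \emph{cut} for $z$ if $f(z)\ge f(\xi)+\zeta$.

We proceed in rounds, choosing one bounded form per round. Let $M_1,\dots,M_{r-1}$ correspond to the forms already chosen, and put $\mu=\zeta/72$. In round $r$, let $P_r$ be $\exp(-\mu\sum_{j<r}M_j)$ divided by its trace, and let the $z_i$ be the rows of $\Omega^{-1/2}P_r^{1/2}$. Then $f(z)=\tr(MP_r)$ and $\sum_i\omega_i\|z_i\|^2=1$. The $z_i$ are linearly independent. For $v\in W$, let $w_v$ be the normalized component of $z_v$ orthogonal to $z_0$. We apply the first possible rule among the following.
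\begin{enumerate}
\item[(a)] If $\sum_i\omega_i\bigl|\|z_i\|^2-1\bigr|\ge\zeta$, choose $\sum_i\omega_i\,\mathrm{sgn}(\|z_i\|^2-1)\,x_i^2$.
\item[(b)] If the form $\bigl(\sum_{v\in W}\chi_vx_v-(2k-N)x_0\bigr)^2/N^2$ is at least $\zeta$ at $z$, choose it.
\item[(c)] If $\sum_{v\in W}|\langle w_u,z_v\rangle|\ge\sqrt{2\zeta}\,N$ for some $u\in W$, put $\ell(x)=\frac1N\sum_{v\in W}\mathrm{sgn}\langle w_u,z_v\rangle\,x_v$. Guess a multiple $p\in[-1,1]$ of $\sqrt\zeta$ with $|p-\ell(\xi)|\le\sqrt\zeta$, and choose $(\ell(x)-px_0)^2$.
\item[(d)] Otherwise \emph{record} $z$ and choose $\frac1D\sum_{uv\in E}\wt(uv)f_{uv}$, where $f_{uv}$ is whichever of
\begin{equation}\label{three}
0,\qquad x_0(x_v-x_u)/2,\qquad (x_0-x_u)(x_0+x_v)/4
\end{equation}
is largest at $z$.
\end{enumerate}
All these forms are bounded. Rules (a) and (b) give cuts. So does rule~(c) if the guess is right, because the form is then at most $\zeta$ at $\xi$, while projecting on $w_u$ shows that it is at least $2\zeta$ at~$z$.

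The vector $\Omega^{1/2}\xi$ has norm~1. By the Golden--Thompson inequality and $e^{-x}\le1-x+x^2$ for $|x|\le1$, the chosen forms $f_j$ satisfy
\[
e^{-\mu\sum_{j\le r}f_j(\xi)}\le\tr\,e^{-\mu\sum_{j\le r}M_j}\le(N+1)\,e^{-\mu\sum_{j\le r}\tr(M_jP_j)+36r\mu^2}.
\]
Hence, if the first $r$ forms are cuts, then $r\le144\zeta^{-2}\ln(N+1)$. We run one round more than this bound and try all guesses. There are $O(\log N)$ rounds with a constant number of guesses each, so this takes polynomial time. On the branch of right guesses, some application of rule~(d) does not give a cut. Call the family recorded there \emph{good}.

Each recorded family yields a state, as follows. Put $\hat z_i=z_i/\|z_i\|$ and $y_v=(1+\langle\hat z_0,\hat z_v\rangle)/2$, so that $\hat z_v=(2y_v-1)\hat z_0+2\sigma(y_v)w_v$. Outside $W$, the number $y_v$ is the required integer and $w_v$ is arbitrary. Since (a) does not apply, $\sum_i\omega_i\|z_i-\hat z_i\|^2\le\zeta$. So passing from $z$ to $\hat z$ changes every bounded form by at most $12\sqrt\zeta$. Since (b) and (c) do not apply,
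\[
\size(y)\le k+O(\zeta^{1/4})N,\qquad \sum_{v\in W}\sigma(y_v)|\rho_{uv}|\le O(\sqrt\zeta)N\quad(u\in W).
\]
At $\hat z$, the forms~\eqref{three} equal $0$, $y_v-y_u$ and $\tilde U_{\rho_{uv}}(y_u,y_v)$, and the largest of these is at least $U_{\rho_{uv}}(y_u,y_v)$. At $\xi$, each is at most the indicator that $O$ misses $uv$. The good family therefore has $\val(y,w)\ge\delta(O)-O(\sqrt\zeta)D$.

Finally, round to the nearest integer every $y_v$ with $\sigma(y_v)\le\zeta^{1/4}$. The size changes by $O(\sqrt\zeta)N$ and the value by $O(\zeta^{1/4})D$. Afterwards $\sum_{u,v\in F}|\rho_{uv}|\le O(\zeta^{1/4})N^2$. Taking $\zeta$ small enough proves the lemma.
\end{proof}

\begin{lemma}\label{split}
A state can be transformed in polynomial time into one with $H_2\le H_1$, possibly after exchanging the color classes. The size, the vectors, and the status of every vertex chosen with probability $0$ or $1$ are unchanged, and the value does not decrease.
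\end{lemma}

\begin{proof}
The function
\[
S_y(p)=\sum_v\chi_v\bigl(\min\{y_v,p\}-p\,y_v\bigr)
\]
is piecewise linear on $[0,1]$ and vanishes at both ends. Cut $[0,1]$ into $O(n)$ intervals $[l,r]$ such that $S_y(l)=S_y(r)=0$ and $S_y$ does not change sign on $[l,r]$. For $a\in[0,1]$ put
\[
a^{lr}=\frac{\min\{a,r\}-\min\{a,l\}}{r-l}.
\]
This map fixes 0 and 1. Since $S_y(l)=S_y(r)=0$, we have $\size(y^{lr})=\size(y)$ and $S_{y^{lr}}(p)=S_y(l+p(r-l))/(r-l)$. Thus $S_{y^{lr}}$ does not change sign on $[0,1]$.

We claim that, for every partition of $[0,1]$ into intervals and all $a,b,\rho$,
\begin{equation}\label{convex}
\sum_{[l,r]}(r-l)\,U_\rho(a^{lr},b^{lr})\le U_\rho(a,b).
\end{equation}
Suppose that no interval has both $a$ and $b$ in its interior. Then each term has an integer argument and equals $(r-l)(b^{lr}-a^{lr})_+$. The sum is $(b-a)_+\le U_\rho(a,b)$.

Suppose now that $l<a,b<r$. The other intervals contribute~0. Put $x=U_\rho(a,b)$. If $x\ge\min\{b-l,r-a\}$, then $x/(r-l)$ is at least the right end of $I(a^{lr},b^{lr})$ and we are done. Otherwise the numbers
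\[
p_{01}=x,\qquad p_{10}=x+a-b,\qquad p_{11}=b-x>l,\qquad p_{00}=1-a-x>1-r
\]
form the joint distribution of two bits with means $a$ and $b$. Since $x$ is below the right end of $I(a,b)$, we have $x\ge\tilde U_\rho(a,b)$. This says that the correlation of the bits,
\[
\frac{p_{11}p_{00}-p_{10}p_{01}}{\sqrt{(p_{11}+p_{10})(p_{11}+p_{01})(p_{00}+p_{10})(p_{00}+p_{01})}},
\]
is at most $\rho$. This expression is invariant under scaling. It is also nondecreasing in $p_{11}$ and in $p_{00}$, as one sees by treating the two terms of the numerator separately. Subtract $l$ from $p_{11}$ and $1-r$ from $p_{00}$, and divide all four numbers by $r-l$. We get two bits with means $a^{lr},b^{lr}$ and correlation at most~$\rho$. Hence $x/(r-l)$ lies in $I(a^{lr},b^{lr})$ and is at least $\tilde U_\rho(a^{lr},b^{lr})$. This proves~\eqref{convex}.

By~\eqref{convex}, the best of the states $(y^{lr},w)$ has value at least $\val(y,w)$. Take it as the new state. If $S_y\le0$, exchange the color classes and replace $y$ by $1-y$. This preserves the size and the value, because $U_\rho(1-b,1-a)=U_\rho(a,b)$, and it turns $S_y(p)$ into $-S_y(1-p)$. So we may assume $S_y\ge0$, and then $H_1-H_2=19\,S_y(18/19)\ge0$.
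\end{proof}

\begin{lemma}\label{round}
From a state $(y,w)$ one can compute in deterministic polynomial time a set of $k$ vertices which, if the state is admissible, covers weight at least $\rnd(y,w)-O(\sqrt\gamma\,N/k)D$.
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector. Put $u\in V_1$ in $K$ if $\langle w_u,g\rangle\le\Phi^{-1}(y_u)$, and put $v\in V_2$ in $K$ if $\langle w_v,g\rangle>\Phi^{-1}(y_v)$. Then $\mathbb E\,\delta(K)=\rnd(y,w)$ and $\mathbb E|K|=\size(y)$. For an admissible state we have $K\subseteq W$ and, by~\eqref{geb}, $\mathrm{Var}|K|\le\gamma N^2$. So $\mathbb E(|K|-k)_+=O(\sqrt\gamma)N$. If $|K|<k$, add arbitrary vertices. If $|K|>k$, discard the $|K|-k$ vertices of least degree, which loses at most $(|K|-k)D/k$. This gives the bound in expectation.

The argument only needs the probabilities of events involving one or two vertices, up to an additive error~$\gamma$. Replace each coordinate of $g$ by $\ell^{-1/2}$ times a sum of $\ell$ uniform signs, the whole family of signs being $\ell$-wise independent. Consider the pair $(\langle w_u,g\rangle,\langle w_v,g\rangle)$. Its moments of order at most $\ell$ are the same as for independent signs, for which the cumulants of order $j\ge3$ are $O_j(\ell^{1-j/2})$, uniformly in the vectors and their dimension. By the method of moments and the compactness of the range of $\rho_{uv}$, the joint distribution function tends to the Gaussian one as $\ell\to\infty$, uniformly in all the data. So a constant $\ell$ suffices. The signs then have a sample space of polynomial size~\cite{ABI}, and we try all its points.
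\end{proof}

For $0\le\rho\le1$ we write from now on $\rho=\cos\theta$ and $T=\tan(\theta/2)\in[0,1]$. Thus $T^2=(1-\rho)/(1+\rho)$, $1-\rho=T\sin\theta$ and $\sin\theta=T(1+\rho)$. We also put
\[
x=a-b,\qquad \eta=a+b-1,\qquad \psi=\sigma(a)-\sigma(b).
\]
Since $\sigma(a)^2+\sigma(b)^2=(1-x^2-\eta^2)/2$, we have
\begin{equation}\label{Uq}
\tilde U_\rho(a,b)=\frac{1-\rho}4-\frac x2+\frac{1+\rho}4x^2-\frac{1-\rho}4\eta^2+\frac\rho2\psi^2 .
\end{equation}
The next lemma bounds $G_\rho$ by an expression of the same shape.

\begin{lemma}\label{gauss}
Let $0\le\rho<1$, $\lambda=\frac4\pi\sin\theta$ and $\kappa=\frac T4\bigl(1-(1-\lambda)_+^2\bigr)$. Then $\frac{1-\rho}4\le\kappa\le\frac T4$ and, for $0<a,b<1$,
\[
G_\rho(a,b)\le\frac\theta{2\pi}-\frac x2+\frac{x^2}{4T}-\kappa\eta^2+\frac\rho2\psi^2 .
\]
\end{lemma}

\begin{proof}
The bounds on $\kappa$ follow from $1\ge1-(1-\lambda)_+^2\ge\min\{1,\lambda\}\ge\sin\theta$. The map $(a,b)\mapsto(1-b,1-a)$ preserves $G_\rho$, $x$ and $\psi^2$, so assume $\eta\ge0$. Write $a=\Phi(d+m)$ and $b=\Phi(d-m)$; then $d\ge0$. We have
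\[
\partial_aG_\rho=-\Phi(dT-m/T),\qquad \partial_bG_\rho=\Phi(-dT-m/T).
\]

Take $(x,\eta)$ as coordinates. On the line $\eta=0$ we have $d=\psi=0$, $x=2\Phi(m)-1$ and $\partial_x(G_\rho+x/2)=\Phi(m/T)-\frac12$. This has the sign of $x$, and its absolute value is at most $|x|/(2T)$ because $\Phi$ is concave on $[0,\infty)$. Integrating from $x=0$ proves the lemma for $\eta=0$.

It remains to show that $\partial_\eta(G_\rho-\rho\psi^2/2)\le-2\kappa\eta$. Put $X=m^2\rho/(1-\rho)$. For all $z$ we have $(m/T+Tz)^2-(m+z)^2\le m^2(T^{-2}-1)=2X$. Therefore
\[
-2\,\partial_\eta G_\rho=T\int_{-d}^d\varphi(m/T+Tz)\,dz\ge Te^{-X}\int_{-d}^d\varphi(m+z)\,dz=Te^{-X}\eta .
\]
Next let $P=a(1-b)=((1+x)^2-\eta^2)/4$, $Q=b(1-a)=((1-x)^2-\eta^2)/4$ and $g=\frac12\ln(P/Q)$. From $\psi^2=(1-x^2-\eta^2)/2-2\sqrt{PQ}$ we get $\partial_\eta\psi^2=\eta(\cosh g-1)\ge\eta g^2/2$. Comparing the Gaussian measure of a square with that of its inscribed disc gives $4\Phi(z)(1-\Phi(z))\le e^{-z^2/2}$. So $\ln\frac{\Phi}{1-\Phi}$ has derivative at least $\sqrt{8/\pi}$, and $g^2\ge8m^2/\pi$. Hence $\rho\,\partial_\eta\psi^2\ge\frac4\pi\rho m^2\eta=T\lambda X\eta$. Altogether,
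\[
\partial_\eta\bigl(G_\rho-\rho\psi^2/2\bigr)\le-\tfrac12T\eta\,\bigl(e^{-X}+\lambda X\bigr).
\]
The last factor is at least~1 if $\lambda\ge1$. Otherwise it is at least $\lambda-\lambda\ln\lambda\ge1-(1-\lambda)^2$.
\end{proof}

Call $(a,b,\rho)$ \emph{regular} if $0<a,b<1$, $\rho>0$ and $\tilde U_\rho(a,b)\ge(b-a)_+$. In this case $U_\rho=\tilde U_\rho$. If only the last condition fails, we can decrease $\rho$ until it holds with equality. This leaves $U_\rho(a,b)$ unchanged and does not decrease $G_\rho$ at any point.

\begin{lemma}\label{additive}
Let $L(T)=\frac1\pi\arctan T-\frac12T^2+\frac14T^3$. A regular triple satisfies
\begin{equation}\label{reg}
|x|\le T^2,\qquad \rho|x|\le\sigma(a)\sigma(b)\sin^2\theta,\qquad G_\rho(a,b)\le U_\rho(a,b)+L(T).
\end{equation}
Every triple satisfies $G_\rho(a,b)\le U_\rho(a,b)+0.05715$. If $\rho\le0$ or $T\ge0.64$, the constant can be replaced by~$0.042$.
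\end{lemma}

\begin{proof}
With $P,Q$ as above, regularity says that $r=\sqrt{\min\{P,Q\}/\max\{P,Q\}}$ is at least~$\rho$. Now
\[
|x|=|P-Q|=(\sqrt P+\sqrt Q)^2\,\frac{1-r}{1+r}=\sigma(a)\sigma(b)\Bigl(\frac1r-r\Bigr),
\]
and $\sqrt P+\sqrt Q\le1$ by Cauchy--Schwarz. This gives the first two inequalities. The third is trivial for $\rho=1$. For $\rho<1$, Lemma~\ref{gauss} and~\eqref{Uq} give
\[
G_\rho-U_\rho\le\frac\theta{2\pi}-\frac{1-\rho}4+\frac{1/T-1-\rho}4\,x^2 .
\]
The coefficient of $x^2$ is nonnegative, and at $|x|=T^2$ the right side equals $L(T)$.

If $a$ or $b$ is an integer, then $G_\rho=U_\rho$. If $\rho\le0$, then $G_\rho\le\tilde U_\rho$ by~\eqref{geb}, and so $G_\rho\le U_\rho$. Every other triple reduces to a regular one without decreasing~$T$. The function $L$ is concave on $[0,2/3]$ and decreasing on $[0.4,1]$. The two constants now follow from $L(0.39)<0.057146$, $0<L'(0.39)<0.0004$ and $L(0.64)<0.042$.
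\end{proof}

The last lemma measures the effect of the shift in $\SOL_2$ when $t=1/24$.

\begin{lemma}\label{shift}
Let $\beta=25/24$, $0\le\nu\le0.017$ and $0\le a,b\le18/19$. Put $a^+=\beta(1-\nu)a$ and $b^+=\beta b$. Then, for every $\rho$,
\[
G_\rho(a^+,b^+)/\beta\le(1+1.37\nu)\,U_\rho(a,b)+0.05446+0.14\nu .
\]
\end{lemma}

\begin{proof}
Write $G^+$ for the left side and $U$ for $U_\rho(a,b)$. If $ab=0$ then $G^+=U$. So we may assume that $\rho\le0$ or that $(a,b,\rho)$ is regular.

Suppose that $\rho\le0$ or $T\ge0.64$. Cutting $[0,1]$ at $1/\beta$ in~\eqref{convex} gives $U_\rho(\beta a,\beta b)\le\beta U$. By Lemma~\ref{additive},
\[
G^+\le G_\rho(\beta a,\beta b)/\beta+\nu a\le U+0.04032+0.95\nu,
\]
which suffices. If $T\le0.05$, then $L(T)\le T/\pi<0.016$, and $a^+\ge a$ gives $G^+\le(G_\rho(a,b)+b/24)/\beta\le U+0.0533$. From now on the triple is regular and $0.05\le T\le0.64$.

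\medskip\noindent\emph{The square root terms.}
Let $\Psi=(\sigma(a^+)-\sigma(b^+))/\sqrt\beta$, $M=\max\{a,b,\frac12\}$ and
\[
R(y)=\sigma(y)\Bigl(1-\sqrt{1-\tfrac{y}{24(1-y)}}\Bigr).
\]
Expanding the root writes $R$ as a positive combination of the functions $y^{j+1/2}(1-y)^{1/2-j}$, $j\ge1$. So $R$ and $R\sigma$ are increasing and convex on $[0,18/19]$. We have $\sigma(b)-\sigma(b^+)/\sqrt\beta=R(b)$. Moreover, with $o=a/(1-a)$,
\[
1\ge\frac{\sigma(a^+)^2}{\beta\,\sigma(a)^2}=(1-\nu)\Bigl(1-\bigl(\tfrac1{24}-\beta\nu\bigr)o\Bigr)\ge1-\frac{\max\{1,o\}}{24}.
\]
Thus $\sigma(a)-\sigma(a^+)/\sqrt\beta$ and $\sigma(b)-\sigma(b^+)/\sqrt\beta$ both lie in $[0,R(M)]$, and $|\Psi-\psi|\le R(M)$. Since $|\psi|=|x\eta|/(\sigma(a)+\sigma(b))$ and $\sigma\le\frac12$, the second inequality in~\eqref{reg} yields
\[
\frac\rho2(\Psi^2-\psi^2)\le|\eta|\,\tilde R(M)\sin^2\theta+\frac\rho2R(M)^2,\qquad\text{where }\tilde R=\frac{R\sigma}{1+2\sigma}.
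\]
Both $\tilde R$ and $R^2$ are convex on $[\frac12,\frac{18}{19}]$. Put $z=2M-1$. At $z=0,\,0.6,\,\frac{17}{19}$, the number $R(M)$ is at most $0.01053$, $0.03486$, $0.11165$, respectively. One chord of $\tilde R$ and two chords of $R^2$ give
\[
\tilde R(M)\le0.0027+0.0163z,\qquad R(M)^2/2\le0.00009+0.0078z^2 .
\]
As $z\le T^2+\eta_+$, we obtain
\begin{equation}\label{err}
\frac\rho2(\Psi^2-\psi^2)\le\mathcal E:=e_0+e_1|\eta|+e_2\eta_++e_3\eta_+^2,
\end{equation}
where the coefficients do not depend on $\nu$:
\begin{align*}
e_0&=\rho\,(0.00009+0.0078T^4),& e_1&=(0.0027+0.0163T^2)\sin^2\theta,\\
e_2&=0.0156\,\rho T^2,& e_3&=0.0163\sin^2\theta+0.0078\rho .
\end{align*}

\medskip\noindent\emph{The quadratic terms.}
We have $a^+-b^+=\beta(x-\nu a)$ and $a^++b^+-1=\beta(\eta+0.04-\nu a)$. Let $Z=G^+-(1+1.37\nu)U$. By Lemma~\ref{gauss}, \eqref{Uq}, \eqref{err} and $U\ge(-x)_+$,
\begin{align*}
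Z\le{}&\frac{0.96\,\theta}{2\pi}+\frac{\nu a}2+\frac{\beta(x-\nu a)^2}{4T}-\beta\kappa(\eta+0.04-\nu a)^2\\
&-\frac{(1-\rho)(1-\eta^2)+(1+\rho)x^2}4-1.37\nu(-x)_++\mathcal E .
\end{align*}
The right side is convex in $\nu$, since $\kappa\le1/(4T)$. It is therefore enough to bound it by $0.05446$ at $\nu=0$ and by $0.05684$ at $\nu=0.017$. Substitute $a=(1+x+\eta)/2$ in the terms $\nu a(\frac12-\frac{\beta x}{2T}+2\beta\kappa\eta)$, and use $a\le18/19$ in the others. The right side is then at most
\begin{equation}\label{expanded}
L_1+\frac{0.24\nu^2}T-\beta\kappa(0.04-\nu)^2+A(x)+\Lambda(x)\eta-c\eta^2+\mathcal E,
\end{equation}
where
\begin{align*}
L_1&=\frac{0.96}\pi\arctan T-\frac{T^2}2+\frac{\beta T^3}4,\\
A(x)&=-\frac{\beta/T-1-\rho}4\,(T^4-x^2)+\frac\nu4(1+x)\Bigl(1-\frac{\beta x}T\Bigr)-1.37\nu(-x)_+,\\
\Lambda(x)&=\frac\nu4\Bigl(1-\frac{\beta x}T+4\beta\kappa(1+x)\Bigr)-0.08\beta\kappa,\\
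c&=\beta(1-\nu)\kappa-\frac{1-\rho}4=\frac T4\Bigl[\beta(1-\nu)\bigl(1-(1-\lambda)_+^2\bigr)-\sin\theta\Bigr].
\end{align*}

\medskip\noindent\emph{Elimination of $x$.}
Recall that $|x|\le T^2$. Since $\beta(1-\nu)/T\ge1+\rho$, the function $A$ is convex on $[-T^2,0]$ and on $[0,T^2]$. At the three endpoints,
\begin{gather*}
A(T^2)=\tfrac\nu4(1+T^2)(1-\beta T)\le\tfrac\nu4(1-0.8T),\qquad A(0)=\tfrac\nu4-\tfrac14T^3(\beta-\sin\theta),\\
A(-T^2)\le\tfrac\nu4(1+\beta T-6.48T^2).
\end{gather*}
The first bound uses $T(1-\beta T)\le0.24$. Also $T^2(\beta-\sin\theta)\ge0.02$ on $[0.29,0.64]$. Hence $A(x)\le\nu A_0/4$, where $A_0=1.05$ for $T<0.29$ and $A_0=1-0.8T$ for $T\ge0.29$. The function $\Lambda$ is nonincreasing and $\kappa\le T/4$, so $-\Lambda^-\le\Lambda(x)\le\Lambda^+$ with
\[
\Lambda^-=\frac T{48}-\frac\nu4,\qquad \Lambda^+=\frac\nu4(1+\beta T)-(0.08-\nu)\beta\kappa .
\]

\medskip\noindent\emph{Elimination of $\eta$.}
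Let $J(p,p')=\max_{0\le r\le1}(pr-p'r^2)$. Treating $\eta\le0$ and $\eta\ge0$ separately, we see that~\eqref{expanded} is at most
\begin{equation}\label{onevar}
\begin{split}
&L_1+\frac{\nu A_0}4+\frac{0.24\nu^2}T-\beta\kappa(0.04-\nu)^2+e_0\\
&\qquad+\max\bigl\{J(\Lambda^-+e_1,\,c),\ J(\Lambda^++e_1+e_2,\,c-e_3)\bigr\}.
\end{split}
\end{equation}

\medskip\noindent\emph{Elimination of $T$.}
On an interval $[T_1,T_2]$, we bound~\eqref{onevar} as follows.
\begin{itemize}
\item The function $L_1$ is concave on $[0,0.64]$. Its maximum is below $0.05306$ and is attained in $[0.37,0.40]$. On every other interval we use the endpoint nearer to this one.
\item The bracket in $c$ is positive and is a concave function of $\sin\theta$. So $c$ is at least $T_1/4$ times the smaller of the two endpoint values of the bracket.
\item The quantities $\sin\theta$ and $\kappa$ increase with $T$, and $\rho$ decreases. We replace each remaining occurrence of $T,\sin\theta,\kappa,\rho$ by its less favorable endpoint value.
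\end{itemize}
For example, on $[0.40,0.44]$ with $\nu=0.017$ we get $c\ge0.02828$ and $e_1\le0.003183$. The six terms of~\eqref{onevar} are at most $0.052941$, $0.002890$, $0.000174$, $-0.000054$, $0.000277$ and $0.000581$. The upper bounds obtained on all the intervals are:
\begin{center}
\begin{tabular}{c|cc||c|cc}
$T$ & $\nu=0$ & $\nu=0.017$ & $T$ & $\nu=0$ & $\nu=0.017$\\\hline
$[0.05,0.13]$ & 0.03891 & 0.04970 & $[0.37,0.40]$ & 0.05409 & 0.05679\\
$[0.13,0.22]$ & 0.04550 & 0.05584 & $[0.40,0.44]$ & 0.05433 & 0.05682\\
$[0.22,0.29]$ & 0.05122 & 0.05614 & $[0.44,0.50]$ & 0.05431 & 0.05642\\
$[0.29,0.34]$ & 0.05335 & 0.05663 & $[0.50,0.57]$ & 0.05308 & 0.05625\\
$[0.34,0.37]$ & 0.05388 & 0.05678 & $[0.57,0.64]$ & 0.05040 & 0.05679
\end{tabular}
\end{center}
The entries for $\nu=0$ are below $0.05446$, and those for $\nu=0.017$ are below $0.05684$.
\end{proof}

\section{\ldots and the ratio it guarantees}\label{ratio}

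\begin{theorem}\label{main}
In bipartite graphs with nonnegative edge weights, \mkvc{} can be approximated within ratio~$0.948$ in deterministic polynomial time.
\end{theorem}

\noindent\emph{Proof.}
The running time is polynomial by Lemmata~\ref{vectors} to~\ref{round}. We average $\SOL_1$ and $\SOL_2$ with weights
\[
q=\frac{\eps/s+t}{1+t}\qquad\text{and}\qquad1-q=\frac{1-\eps/s}{1+t}.
\]
Since $\eps\le s\le1$, we have $0\le1-q\le\alpha$. We also have $qs-(1-q)st=\eps$, so that $qs\ge\eps$. Note finally that $19\eps\ge\alpha$.

Fix an edge $uv$. Put $a=y_u$, $b=y_v$, $a^\pm=y_u^\pm$, $b^\pm=y_v^\pm$ and $\rho=\rho_{uv}$. We show that
\begin{equation}\label{edge}
q\,b^-(1-a^-)+(1-q)\,G_\rho(a^+,b^+)\le\eps+\alpha\,U_\rho(a,b).
\end{equation}

\subsubsection*{Edges with $b\ge18/19$}

Here $b^-=1-19(1-b)$. Let $p=1-a+h(a)\in[0,1]$. Then $1-a^-=1-a+s\,h(a)\ge sp$. Using $G_\rho(a^+,b^+)\le1-a^+$, we bound the left side of~\eqref{edge} by
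\begin{align*}
1-a+\eps h(a)-19q(1-b)(1-a^-)&\le\alpha(1-a)+\eps p\,\bigl(1-19(1-b)\bigr)\\
&\le\alpha(1-a)+\eps-19\eps(1-b)\\
&\le\eps+\alpha(b-a).
\end{align*}
This proves~\eqref{edge}, because $U_\rho(a,b)\ge b-a$. In all the remaining cases $b<18/19$. Then $b^-=0$, and the first term of~\eqref{edge} vanishes.

\subsubsection*{Edges with $b<18/19\le a$}

The second term is at most $\alpha(1-a^+)\le\alpha/19\le\eps$.

\subsubsection*{Edges with $a,b<18/19$, when $s\le0.575$}

Here $t=0$ and $1-q\le1-\eps/0.575<0.9096$. By Lemma~\ref{additive}, the second term is at most $\alpha U_\rho(a,b)+0.9096\cdot0.05715$, and this product is less than~$\eps$.

\subsubsection*{Edges with $a,b<18/19$, when $s>0.575$}

Here $t=1/24$. Put $\nu=(1-s)/25\le0.017$. Then $1+t=\beta$ and $1+st=\beta(1-\nu)$, so Lemma~\ref{shift} applies. It bounds the second term by
\[
\frac{s-\eps}s\Bigl[\bigl(1+0.0548(1-s)\bigr)U_\rho(a,b)+0.05446+0.0056(1-s)\Bigr].
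\]
Since $\eps/\alpha>0.0548$, we have
\[
\frac{\alpha s}{s-\eps}=1+\frac{\eps(1-s)}{s-\eps}\ge1+0.0548(1-s).
\]
By the inequality of arithmetic and geometric means,
\begin{align*}
\frac{\eps s}{s-\eps}-0.0056(1-s)&=\eps-0.0056\alpha+\frac{\eps^2}{s-\eps}+0.0056(s-\eps)\\
&\ge\eps-0.0056\alpha+2\eps\sqrt{0.0056}>0.05446 .
\end{align*}
These two estimates give~\eqref{edge}.

\subsubsection*{The overall ratio}

Let $(y,w)$ be the state that Lemma~\ref{split} produces from the admissible state of Lemma~\ref{vectors}. It is admissible, and $\val(y,w)\ge\delta(O)-\gamma D$. Let $w^\circ$ be the orthonormal family used for $\SOL_1$.

The vectors $y^-$ and $y^+$ lie in $[0,1]^V$ and keep the integer coordinates of~$y$. Moreover,
\[
\size(y^-)-\size(y)=H_2-sH_1\le0,\qquad \size(y^+)-\size(y)=t(sH_1-H_2)=0,
\]
since $t>0$ implies $sH_1=H_2$. As $N\le\gamma N^2$, both $(y^-,w^\circ)$ and $(y^+,w)$ are admissible.

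We have $G_0(a^-,b^-)=b^-(1-a^-)$. Summing~\eqref{edge} over the edges, with their weights, therefore gives
\[
q\,\rnd(y^-,w^\circ)+(1-q)\,\rnd(y^+,w)\ge\alpha\,\val(y,w).
\]
By Lemma~\ref{round} and~\eqref{kernel}, the better of $\SOL_1$ and $\SOL_2$ covers weight at least
\[
\alpha\,(1-10^{-6})\,\opt-O(\sqrt\gamma\,N/k)\,D .
\]
Here $\alpha(1-10^{-6})>0.948009$, $N/k\le10^6+1$ and $D\le2(N/k)\,\opt$. For a sufficiently small absolute constant~$\gamma$, the covered weight is thus at least $0.948\,\opt$.\qed

\medskip
The numerical work of Lemma~\ref{shift} is needed only for the last part of the gain. If one takes $t=0$ for every $s$ and $\eps=0.0541$, then $(1-\eps)\cdot0.05715<\eps$, and the same proof gives~\eqref{edge} with $\alpha=0.9459$ from Lemma~\ref{additive} alone.

\end{document}
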